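\documentclass[10pt,a4paper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\PassOptionsToPackage{hyphens}{url}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb N}
\newcommand{\base}{\mathrm{base}}
\newcommand{\suc}{\mathrm{succ}}
\newcommand{\wrap}{\mathrm{wrap}}
\newcommand{\recur}{\mathrm{recur}}
\newcommand{\pre}{\operatorname{sp}}

\title{The Orientation Boundary:\\ A Short Proof and a Two-Instance Test}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rewrite rule
\[
  \recur(b,s,\suc(n))\to\wrap(s,\recur(b,s,n))
\]
trades one successor of its counter for a second copy of the payload $s$. Rahnama studied the measures formed from a counter observation and a payload observation by natural constants, sums, products, maxima, and natural scalar multiples. His Orientation Boundary theorem says that such a measure decreases across every root application of the rule on free terms exactly when it is independent of the payload and strictly increasing in the counter. We give a shorter, self-contained proof of the full theorem. By distributivity the measure is a maximum of polynomials with natural coefficients, and a single rule instance excludes the payload from all of their monomials. No analysis of growth is needed. It follows that, for measures of this grammar, orientation is decided by two explicit rule instances, one of which depends on the measure.
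\end{abstract}

\section{Introduction}\label{sec:intro}

The successor rule of the free recursor is
\begin{equation}\label{eq:rule}
  \recur(b,s,\suc(n))\;\to\;\wrap(s,\recur(b,s,n)).
\end{equation}
It shortens the counter and duplicates the payload $s$. Rahnama~\cite{Rahnama} attaches to each term a counter value $x$ and a payload value $y$, and asks which expressions $e(x,y)$ decrease across the rule. The expressions come from a \emph{scalar grammar} of natural constants, sums, products, maxima, and natural scalar multiples. The main theorem of that paper gives the answer.

\begin{quote}
\emph{An expression of the scalar grammar decreases across all root instances of \eqref{eq:rule} exactly when it does not depend on $y$ and is strictly increasing in $x$} (Theorem~\ref{thm:main} below).
\end{quote}

The content of the theorem is that decrease forces independence of $y$. We obtain this from one instance of the rule. Put $m=e(2,0)$ and take a payload of value $m$ at counter $2$. Decrease at that instance reads
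\[
  e(1,m+1)<m.
\]
Now $e$ is a maximum of polynomials with natural coefficients, and a monomial containing $y$ would by itself contribute at least $m+1$ to the left side. So there is no such monomial.

\paragraph{Relation to prior work.}
The theorem is \cite[Theorem~4.12]{Rahnama}, and the proof given there is the only earlier one we know. That proof is also elementary. It uses four ingredients, from Theorems~4.9--4.11 of that paper:
\begin{enumerate}
  \item every expression is monotone in the payload;
  \item at each fixed counter, every expression is constant or unbounded in the payload, by a structural induction whose product and scalar cases use monotonicity;
  \item at each counter, an unbounded expression is refuted by enlarging the payload without bound;
  \item every numerical transition $(x+1,y)\to(x,y+L)$ with $L\ge1$ is attained by terms, which transfers the result from numbers to rewrite steps.
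\end{enumerate}
We keep the idea of fixing the other arguments and taking a large payload, and we use none of these four statements. The first two give way to distributivity. The third gives way to one inequality, which settles all counters at once. The fourth is unnecessary because we substitute explicit terms into the rule. Our two tools, the normal form for max-polynomials and evaluation at an argument larger than a known value, are both old; Section~\ref{sec:related} gives their sources.

\paragraph{Contributions.}
\begin{enumerate}
  \item \textbf{A shorter proof.} Lemma~\ref{lem:main} and Theorem~\ref{thm:main} prove the Orientation Boundary theorem for the whole scalar grammar, with no added hypothesis and no cited result. The same rule instance gives the extension to vector measures that have a scalarization in the grammar (Corollary~\ref{cor:vector}).
  \item \textbf{A finite test.} An expression of the grammar orients the rule if and only if it decreases at two explicit instances. For expressions written as trees, this decides orientation in polynomial time (Theorem~\ref{thm:test}).
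\end{enumerate}
The other results of~\cite{Rahnama} are outside our scope. Unlike the proofs there, ours have not been machine-checked.

\paragraph{Organization.}
Section~\ref{sec:prelim} recalls the definitions, and Section~\ref{sec:boundary} contains the entire proof. Section~\ref{sec:decision} derives the test and shows its limits; the proof of the main theorem does not depend on it.

\section{Preliminaries: terms, observations, and the scalar grammar}\label{sec:prelim}

The definitions are those of~\cite{Rahnama}, and $\N=\{0,1,2,\dots\}$. Terms are built freely from a possibly empty set of variables, the constant $\base$, and the symbols $\suc$, $\wrap$, $\recur$ of arities one, two, and three. The \emph{successor step at $(b,s,n)$} is the instance of \eqref{eq:rule} at the terms $b,s,n$, applied at the root.

\begin{definition}[Observations]\label{def:obs}
Let $\pre(t)$ be the number of leading $\suc$ symbols of $t$. The \emph{counter} $c(t)$ and the \emph{payload} $p(t)$ are given by
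\[
\begin{aligned}
  c(\recur(b,s,n))&=\pre(n)+c(b), &\qquad c(\wrap(s,t))&=c(t),\\
  p(\recur(b,s,n))&=p(b), & p(\wrap(s,t))&=p(s)+p(t)+1,
\end{aligned}
\]
and both are $0$ on all other terms.
\end{definition}

Put $w_0=\base$ and $w_{j+1}=\wrap(\base,w_j)$, so that $p(w_j)=j$.

\begin{definition}[Scalar grammar]\label{def:grammar}
\emph{Expressions} are generated by
\[
  e::=x\mid y\mid a\mid e+e\mid e\cdot e\mid\max(e,e)\mid a\cdot e\qquad(a\in\N).
\]
An expression denotes a function $e:\N^2\to\N$, and its \emph{measure} on terms is $M_e(t)=e(c(t),p(t))$. The expression is
\begin{itemize}
  \item \emph{payload-independent} if $e(x,y)=e(x,y')$ for all $x,y,y'\in\N$;
  \item \emph{counter-strict} if $e(x,y)<e(x+1,y)$ for all $x,y\in\N$.
\end{itemize}
It \emph{orients} a step $l\to r$ if $M_e(r)<M_e(l)$.
\end{definition}

\section{Orientation Boundary on the free recursor}\label{sec:boundary}

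\begin{lemma}[One small value excludes the payload]\label{lem:main}
Let $e$ be an expression with $e(1,N)<N$ for some $N\in\N$. Then $e$ is the pointwise maximum of finitely many polynomials in $\N[x]$. In particular, $e$ is payload-independent.
\end{lemma}

\begin{proof}
Every expression is the pointwise maximum of a finite nonempty set $Q\subset\N[x,y]$. This is clear for $x$, $y$, and constants. It passes to compound expressions because, for nonnegative values,
\[
  \max(\max Q,\max R)=\max(Q\cup R),\quad
  \max Q+\max R=\max_{q,r}\,(q+r),\quad
  \max Q\cdot\max R=\max_{q,r}\,qr,
\]
where $q\in Q$ and $r\in R$; a scalar multiple is a product with a constant. If a polynomial in the set for $e$ had a monomial $ax^iy^j$ with $a,j\ge1$, then $e(1,N)\ge aN^j\ge N$. Hence none of these polynomials contains $y$.
\end{proof}

\begin{theorem}[Orientation Boundary {\cite[Theorem~4.12]{Rahnama}}]\label{thm:main}
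An expression $e$ of the scalar grammar satisfies
\[
  M_e(\wrap(s,\recur(b,s,n)))<M_e(\recur(b,s,\suc(n)))\qquad\text{for all terms }b,s,n
\]
if and only if it is payload-independent and counter-strict. In particular, a counter-strict expression satisfies this condition if and only if it is payload-independent.
\end{theorem}

\begin{proof}
By Definition~\ref{def:obs}, the inequality at $(b,s,n)$ is
\begin{equation}\label{eq:step}
  e\bigl(k,\;p(b)+p(s)+1\bigr)<e\bigl(k+1,\;p(b)\bigr),\qquad\text{where }k=\pre(n)+c(b).
\end{equation}
Suppose it always holds, and put $m=e(2,0)$. At $(\base,w_m,\suc(\base))$ it reads $e(1,m+1)<m$, so $e$ is payload-independent by Lemma~\ref{lem:main} with $N=m+1$.

For a payload-independent $e$, inequality \eqref{eq:step} reads $e(k,0)<e(k+1,0)$. Every $k\in\N$ occurs, with $b=\base$ and $n=\suc^k(\base)$. So such an $e$ satisfies \eqref{eq:step} at all triples if and only if it is counter-strict.
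\end{proof}

This completes the proof of the main theorem. Its first half needs only $e(1,m+1)\le m$, so it also yields the vector closure statement of \cite[Theorem~4.13]{Rahnama}.

\begin{corollary}[Vector measures]\label{cor:vector}
Let $\prec$ be a relation on $\N^d$, and let $\pi:\N^d\to\N$ satisfy $\pi(u)\le\pi(v)$ whenever $u\prec v$. Let $F:\N^2\to\N^d$ be such that $\pi\circ F$ is the function denoted by an expression $e$. If $F(c(r),p(r))\prec F(c(l),p(l))$ for every successor step $l\to r$, then $e$ is payload-independent.
\end{corollary}

\begin{proof}
Put $m=e(2,0)$. The step at $(\base,w_m,\suc(\base))$ gives $F(1,m+1)\prec F(2,0)$, hence $e(1,m+1)\le m$. Apply Lemma~\ref{lem:main}.
\end{proof}

\section{A decision theorem for the scalar grammar}\label{sec:decision}

The source gives a syntactic test for payload dependence that is sound but incomplete \cite[Theorem~4.10]{Rahnama}. Lemma~\ref{lem:main} gives a complete test, and one more rule instance decides orientation.

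\begin{theorem}[Two instances decide orientation]\label{thm:test}
Let $e$ be an expression, and put $a=e(1,0)$ and $m=e(2,0)$.
\begin{enumerate}
  \item $e$ is payload-independent if and only if $e(1,a+1)=a$.
  \item $e$ orients every successor step if and only if it orients the two steps at
  \[
    (\base,\base,\base)\qquad\text{and}\qquad(\base,w_m,\suc(\base)),
  \]
  that is, if and only if $e(0,1)<a$ and $e(1,m+1)<m$.
\end{enumerate}
Both conditions can be checked in polynomial time when $e$ is written as a tree with binary constants.
\end{theorem}

\begin{proof}
In (1), necessity is immediate and sufficiency is Lemma~\ref{lem:main}. In (2), necessity is immediate from \eqref{eq:step}. Conversely, assume the two inequalities. By the second and Lemma~\ref{lem:main}, $e(x,y)=f(x)$ for a finite maximum $f$ of polynomials in $\N[x]$. Each of them is convex on $[0,\infty)$, so $f$ is convex too. For every $k\in\N$ we therefore have
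\[
  f(k+1)-f(k)\ge f(1)-f(0)=a-e(0,1)>0.
\]
Thus $e$ is counter-strict, and Theorem~\ref{thm:main} applies.

The tests evaluate $e$ directly and never expand it into polynomials. Count scalars as leaves. If every leaf value is below $2^B$ with $B\ge1$, then by induction a subtree with $t$ leaves has value below $2^{tB}$. For an expression of length $\ell$, the numbers $a$ and $m$ thus have $O(\ell^2)$ bits, and all values in the remaining evaluations have $O(\ell^3)$ bits.
\end{proof}

\begin{proposition}[Limits of the test and of the grammar]\label{prop:limits}
\leavevmode
\begin{enumerate}
  \item Neither step can be omitted from Theorem~\ref{thm:test}(2).
  \item For every fixed finite set of successor steps, some expression orients those steps and fails to orient another.
  \item Theorem~\ref{thm:main} fails if $\min$ is added to the grammar.
\end{enumerate}
\end{proposition}

\begin{proof}
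(1) The expression $x+xy$ orients the first step and not the second. The expression $\max(x,1)$ orients the second and not the first.

(2) Choose $K\ge1$ bounding $p$ on both sides of the given steps. On those terms $\max(K(x+1),y)$ agrees with $K(x+1)$, so it orients the given steps. It depends on $y$, so by Theorem~\ref{thm:main} it fails at some other step.

(3) For the payload-dependent function $2x+\min(y,1)$, the left side of \eqref{eq:step} is $2k+1$ and the right side is at least $2k+2$.
\end{proof}

\section{Related work}\label{sec:related}

\paragraph{Max-polynomials.}
The functions generated by constants, sums, products, and maxima form the class Max-Poly of the literature on quasi-interpretations~\cite{BMM}. Their normal form as a maximum of polynomials is standard there; see P\'echoux's survey~\cite{Pechoux}. The first part of the proof of Lemma~\ref{lem:main} reproves it. Fuhs et al.~\cite{Fuhs} use polynomials with maxima in automated termination proofs, and remove the maxima from constraints by case distinction.

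\paragraph{Adaptive evaluation.}
A folklore puzzle recovers a polynomial $q$ with natural coefficients from the two values $q(1)$ and $q(q(1)+1)$~\cite{Cook,Kun}. A simple fact from the same circle of ideas is that $q(N)<N$ forces $q$ to be constant. Lemma~\ref{lem:main} is that fact for two variables and maxima, with the counter set to $1$ so that no monomial vanishes. What we add is the observation that one instance of the duplicating rule supplies its hypothesis.

\section{Conclusion}\label{sec:conclusion}

For the scalar grammar, the Orientation Boundary follows from distributivity and the single inequality $e(1,m+1)<m$, where $m=e(2,0)$. That inequality removes the payload from the measure, after which orientation is counter strictness by definition. Convexity reduces counter strictness to one further inequality, so an expression that fails to orient the rule already fails at one of two explicit ground instances.

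\end{document}
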